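# Universal Ising Models Revisited: A Square-Root Law from a Transverse Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one uniform transverse field changes the number of auxiliary spins that a universal Ising representation needs. The covariates stay classical, the interactions stay two-body, and the regression function is still a ground-state energy. With all-to-all couplings of unrestricted strength, every real linear combination of the gates of a size-$s$ Boolean circuit is represented to any accuracy with $O(\sqrt{s\log s})$ auxiliary spins. For CNF formulas, sparse binary expansions and tree ensembles of total size $s$, $O(\sqrt s)$ spins suffice.

The square root is optimal. An explicit linear-size 3CNF formula on $p$ variables needs $\Theta(\sqrt p)$ spins with the field and $\Theta(p)$ without it. We also determine the worst-case order for arbitrary conditional means at every accuracy $\varepsilon\le 1/4$. For fixed $\varepsilon$ it is $\Theta(2^{p/3})$, whereas classical ground states need $\Omega(\sqrt{2^p/p})$. Finally, under the Strong Exponential Time Hypothesis, estimating the ground energy of an $n$-spin transverse-field Ising model of polynomial strength takes time $2^{(1-o(1))n}$. This answers a question of Chia, Hasegawa, Le Gall and Shen.

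## 1 Introduction

We study the size of two-body Ising representations in binary regression. Let $A\in\{-1,1\}^p$ be covariates and $B\in\{-1,1\}$ a response, and encode the covariates by bits $x_i=(1+A_i)/2$. Following the theory of universal spin models [2], Lee, Lu, Kuo, Liu and Hu [1] construct, for every target $f(x)=\mathbb E[B\mid A]$, a quadratic polynomial $Q$ with

$$f(x)=\min_{y\in\{0,1\}^N}Q(x,y).$$

Their construction has $N=O(p2^p)$ auxiliary spins. They identify this count as the obstacle to scaling, and ask for a more economical faithful reduction from satisfiability (SAT) to the ground-state-energy (GSE) problem.

Two lines of work bear on this request.

1. **Classical Pairwise Reductions.** The standard reduction spends a constant number of spins on each gate or literal [3]. For arbitrary real functions, the exact worst-case count is $\Theta(2^{p/2})$ [4].
2. **Quantum Gadgets and Clocks.** Standard reductions to two-body quantum Hamiltonians also spend at least one spin per gate or term [5–7]. Chia et al. [8] encode a $T$-gate circuit with $O(T^{1/d})$ clock spins, in addition to its full workspace, using $(d+1)$-body terms. For two-body terms this count is linear.

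These results leave two questions.

**Question 1.** Can a two-body Hamiltonian represent an arbitrary computation with far fewer spins than the computation has gates?

**Question 2.** How many auxiliary spins does universality then require?

For classical spins the first answer is no, even for 3CNF formulas (Theorem 3.2). It becomes yes once we add a single parameter, a transverse field on the auxiliary spins. The ground state can then spread over the steps of a long computation that reuses a small memory.

**Contributions.** All couplings may be all-to-all, and their strength is unrestricted unless we say otherwise.

- **Spins as Reusable Memory.** With $O(N)$ auxiliary spins we simulate, to any accuracy, a deterministic machine with $N$ bits of workspace, $N^2$ covariates, $N^2$ real coefficients and $N^3$ bits of stored data (Theorem 2.1).
- **A Square-Root Law.** Circuits of size $s$ need $O(\sqrt{s\log s})$ spins, and branching programs need $O(\sqrt s)$ (Theorem 3.1). An explicit formula shows that the exponent is optimal and gives the tight trade-off with coupling strength (Theorem 3.2).
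- **The Cost of Universality.** At accuracy $\varepsilon\le1/4$, the worst-case count is $\Theta(\min\{(2^p\log\frac1\varepsilon)^{1/3},2^{p/2}\})$ (Theorem 3.3).
- **A Size-Preserving Reduction.** Linear-size SAT instances on $p$ variables reduce to two-body GSE instances with $p+o(p)$ spins and polynomial strength. This settles the two-body hardness question of [8] (Theorem 3.4).

**Organization.** Section 2 gives the general construction, and Section 3 applies it and proves it optimal. Sections A and B contain the discussion and related work. Sections C–E contain the proofs.

**Notations.** For a symmetric matrix $H$, we write $\lambda(H)$ for its smallest eigenvalue, $\|H\|$ for its operator norm, and $H|_{\mathcal K}$ for its compression to a subspace $\mathcal K$. The vectors $|y\rangle$, $y\in\{0,1\}^N$, are the standard basis of $\mathbb R^{2^N}$. The matrix $X_j$ flips bit $j$. A function of $y$ also denotes the corresponding diagonal matrix. Logarithms have base two.

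## 2 Construction of Space-Bounded Universality

Section 2.1 defines the model and its targets. Section 2.2 states the general representation theorem.

### 2.1 Preliminaries

**Definition 2.1 (Transverse Ising Model).** A *model* with $N$ auxiliary spins consists of a real polynomial $Q(x,y)$ of degree at most two on $\{0,1\}^p\times\{0,1\}^N$ and a field $\Gamma\ge0$. Its Hamiltonian and energy are

$$H(x)=Q(x,\cdot)-\Gamma\sum_{j=1}^N X_j,\qquad E(x)=\lambda(H(x)).$$

Its *strength* is the largest absolute value among $\Gamma$ and the coefficients of $Q$. It is *classical* if $\Gamma=0$.

A classical model has $E(x)=\min_yQ(x,y)$, as in the construction of [1]. Minimality is essential for questions of size. If the auxiliary state could be selected freely, one spin set equal to $f(x)$ would represent any Boolean function.

**Remark 2.1.** The field has a statistical meaning. A ground vector can be chosen nonnegative, so it is the square root of a distribution $\mu$ on auxiliary states. Hence

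$$E(x)+\Gamma N=\min_\mu\Big\{\mathbb E_{y\sim\mu}Q(x,y)+\Gamma\sum_j \mathrm{Hel}^2(\mu,X_j\mu)\Big\},$$

where $\mathrm{Hel}^2(\mu,\mu')=1-\sum_y\sqrt{\mu(y)\mu'(y)}$. The deterministic selector of [1] becomes a randomized selector with a smoothness penalty.

**Definition 2.2 (Spin Count).** Let $N_\varepsilon(f)$ be the least $N$ for which some model has $\max_x|E(x)-f(x)|\le\varepsilon$. Define $N^{\rm cl}_\varepsilon(f)$ in the same way with classical models. Put $N_*(f)=\sup_{\varepsilon>0}N_\varepsilon(f)$.

Thus $N_*(f)$ spins achieve every accuracy.

**Definition 2.3 (Space-Bounded Expansion).** Fix a deterministic Turing machine $\mathsf M$. Let

$$f=\sum_{e=0}^{m-1}c_eg_e,\qquad c_e\in\mathbb R,\quad g_e:\{0,1\}^p\to\{0,1\}.$$

This expansion has *space* $S$ and *data* $w\in\{0,1\}^*$ if, for all $x$ and $e$, the machine $\mathsf M$ with $x,w,e$ on read-only tapes halts and decides $g_e(x)$ using at most $S$ work cells. We require $S\ge\log(p+|w|+m)$.

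### 2.2 Binary Regression via Reusable Spins

**Theorem 2.1 (Spins as Reusable Memory).** Let $f$ be as in Definition 2.3. For every integer $b\ge1$ and every $\varepsilon\in(0,1)$, there is a model of error at most $\varepsilon$ with

$$N=O\big(S+b+p/b+\sqrt{|w|/b}+\sqrt m\big)\tag{2.1}$$

auxiliary spins and strength at most

$$\big(2^{S+b}(1+\|c\|_\infty)/\varepsilon\big)^{O(1)}.\tag{2.2}$$

The constants depend only on $\mathsf M$. In particular,

$$N_*(f)=O\big(S+p^{1/2}+m^{1/2}+|w|^{1/3}\big).\tag{2.3}$$

The running time of the machine does not appear in the spin count.

*Proof Sketch.*

**Step 1.** We make the computation reversible. Then $f(x)$ is the least mean cost of a cycle of a permutation on $O(S)$ bits.

**Step 2.** Three blocks of spins take turns holding one step of this permutation. Each block is governed by affine equations that can be switched on and off, and one equation reads $b$ bits at once. The ground state spreads uniformly around a cycle.

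**Step 3.** The susceptibility of a spin in a transverse field depends on its longitudinal field. This lets a constant number of spins switch an affine equation, however many bits it involves.

Section D gives the full proof. □

## 3 Optimal Ising Representations for Binary Regression

We first recall the computational background. We then treat structured targets, arbitrary targets, and the reduction from SAT.

### 3.1 Related Computational Problems

A *circuit* has Boolean gates of fan-in at most two, and its size counts inputs and gates. A *branching program* is an acyclic graph with a start node, in which each non-sink node tests one bit and each sink carries an output bit. Its size is its number of nodes. Clauses, parities and decision trees have branching programs of linear size.

We use the following form of the square-root space simulation of Williams [9], which builds on work of Cook and Mertz [10].

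**Lemma 3.1 (Shalunov [11, Theorem 1.2]).** Given a circuit of size $s$ and an input, a deterministic machine can compute its output in space $O(\sqrt{s\log s})$.

The *Strong Exponential Time Hypothesis* (SETH) says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $p$ variables has no $O(2^{(1-\delta)p})$-time algorithm. Its quantum version (QSETH) says the same for quantum algorithms and time $O(2^{(1-\delta)p/2})$.

### 3.2 The Square-Root Law

**Theorem 3.1 (Square-Root Law).** Let $f=\sum_ec_eg_e$ with arbitrary real coefficients.

1. If the $g_e$ are gates of one circuit of size $s$, then $N_*(f)=O(\sqrt{s\log s})$.
2. If the $g_e$ have branching programs of total size at most $s$, where $s\ge p$, then $N_*(f)=O(\sqrt s)$. Moreover, for each integer $b\ge\log s$, error $\varepsilon$ is attained with $O(\sqrt s+b+p/b)$ spins and strength $(2^b(1+\|c\|_\infty)/\varepsilon)^{O(1)}$.

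*Proof.* Let $w$ describe the circuit or the programs. Then $|w|=O(s\log s)$ and $p,m\le s$. In the first case, apply Lemma 3.1 to the circuit with output gate $e$ to get $S=O(\sqrt{s\log s})$. In the second case, following a path through program $e$ takes $S=O(\log s)$. Theorem 2.1 gives all the claims. □

After discarding unused covariates, we obtain the following special cases.

**Corollary 3.1.1 (Binary Expansions and CNF Formulas).** A binary expansion [12] with $m$ nonzero interactions, each of order at most $d$, has $N_*=O(\sqrt{md})$. For a CNF formula with $s$ literal occurrences, the function counting violated clauses has $N_*=O(\sqrt s)$.

The second representation preserves the violation count of every assignment, to any prescribed accuracy.

We next show optimality. Let $p=2r+1$, and write $x=(\alpha,\beta,t)$ with $\alpha,\beta\in\{0,1\}^r$. Consider

$$\bigwedge_{i=1}^r(\neg\beta_i\vee\alpha_i\vee\neg t)\wedge(\neg\beta_i\vee\neg\alpha_i\vee t).\tag{3.1}$$

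This formula says that $\alpha_i=t$ whenever $\beta_i=1$. Let $f_r$ be $0$ on satisfying assignments and $1$ elsewhere. It has a circuit and a branching program of size $O(p)$.

**Theorem 3.2 (Optimality and Separation).** There is an absolute constant $C$ such that, for all large $r$:

1. $N^{\rm cl}_{1/4}(f_r)=\Theta(p)$.
2. Both $N_{1/4}(f_r)$ and $N_*(f_r)$ are $\Theta(\sqrt p)$.
3. For $b\ge C\log p$, the least number of spins attaining error $1/4$ with strength at most $2^b$ is $\Theta(\sqrt p+p/b)$.

*Proof.* See Section E.1. □

The separation uses no complexity assumption, and the classical model is allowed arbitrary real couplings. Part 3 shows that the large strengths in the square-root law are necessary for this formula.

### 3.3 Arbitrary Conditional Means

**Theorem 3.3 (Cost of Universality).** For all large $p$ and all $0<\varepsilon\le1/4$,

$$\max_{f:\{0,1\}^p\to[-1,1]}N_\varepsilon(f)=\Theta\Big(\min\Big\{\big(2^p\log\tfrac1\varepsilon\big)^{1/3},\,2^{p/2}\Big\}\Big),$$

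with absolute constants. In contrast, $\max_fN^{\rm cl}_{1/4}(f)=\Omega(\sqrt{2^p/p})$.

*Proof.* See Section E.2. □

At fixed accuracy, the field lowers the exponent from $p/2$ to $p/3$. Parameter counting becomes the binding constraint only when we ask for about $2^{p/2}$ correct digits.

### 3.4 A Size-Preserving Reduction from SAT to GSE

We now minimize over the covariates too. The direct sum $\bigoplus_xH(x)$ is a two-body Ising Hamiltonian on $p+N$ spins, with a transverse field on $N$ of them.

**Theorem 3.4 (Fine-Grained Hardness).** A CNF formula with $p$ variables and at most $s$ literal occurrences, $s\ge p$, maps in polynomial time to such a Hamiltonian with

$$p+O(\sqrt s+p/\log s)$$

spins and strength $s^{O(1)}$. Its ground energy is at most $1/4$ if the formula is satisfiable, and at least $3/4$ otherwise.

Consequently, there is an absolute constant $C$ with the following property. Under SETH, for no $\delta>0$ can these two cases be distinguished in time $O(2^{(1-\delta)n})$ for such Hamiltonians with $n$ spins and strength at most $n^C$. Under QSETH, the same holds for quantum time $O(2^{(1-\delta)n/2})$.

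*Proof.* See Section E.3. □

Chia et al. proved these lower bounds for three-body Hamiltonians and asked about the two-body case [8, Section 1.4, Question 1]. At zero field, the same problem is solvable in time $1.732^n\,\mathrm{poly}(n)$ [13].

# Appendix

## A Discussion and Conclusion

In the standard classical reduction, the auxiliary spins record an entire computation. In a transverse field they need to hold only its current step. Three costs remain: reading the covariates, storing the coefficients and data, and providing workspace. For a circuit of size $s$, each is at most $O(\sqrt{s\log s})$. The logarithm comes only from Lemma 3.1, so evaluating circuits in space $O(\sqrt s)$ would remove it.

## B Related Work

**Ground States as Computations.** Superposing the steps of a computation is the Feynman–Kitaev idea; see [5]. Fefferman and Lin [14] connect precise ground energies with space complexity. The closest result on spin counts is [8]. Our construction needs only Ising couplings and a transverse field, and it reads the covariates through far fewer than $p$ spins.

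**Perturbative Gadgets.** Mediator spins that generate squares appear in [6], and ferromagnetic chains that act as one spin appear in [7]. Lemma D.3 uses these ideas to make the coefficient of a square depend on other spins.

**Reversibility and Storage.** Lemma D.1 combines the Euler tour of [15] with uncomputation [16]. Storing a table in the couplings between two groups of spins underlies the bound of [4]. Packing many bits into one weight is analogous to bit extraction in neural networks [17].

**Lower Bounds.** Friedl et al. [18] prove linear lower bounds for classical penalties of switch and comparison gates. Part 1 of Theorem 3.2 is a bound of that kind. The classical bound in Theorem 3.3 adapts Chow's argument [19], and our transverse-field bounds use Warren's theorem [20].

### B.1 Limitation

Our representations reach arbitrary accuracy with a fixed number of spins, but we do not claim exact equality. They are not geometrically local, and the optimal counts use very large couplings. We give no efficient way to prepare their ground states or to learn their parameters. The classical lower bounds concern ground-state energies, not thermal averages. Optimality in $s$ is a worst-case statement, attained when $p=\Theta(s)$.

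## C Supplementary Theoretical Backgrounds

**Lemma C.1 (Projection Lemma [5]).** Let $P$ be positive semidefinite with kernel $\mathcal K\ne0$, and let $V$ be symmetric. If all nonzero eigenvalues of $P$ are at least $J>2\|V\|$, then

$$\lambda(V|_{\mathcal K})-\frac{\|V\|^2}{J-2\|V\|}\le\lambda(P+V)\le\lambda(V|_{\mathcal K}).$$

We call the least nonzero eigenvalue of $P$ its *gap*. A gap polynomial in $\|V\|$ and $1/\delta$ therefore gives error at most $\delta$.

**Lemma C.2 (Comparing Ground Energies).** For $1\le i\le r$, let $M_i(\theta)$ and $M_i'(\theta)$ be real symmetric matrices of order at most $2^N$ that depend affinely on $\theta\in\mathbb R^d$. Then the vector

$$\big(\mathbb 1\{\lambda(M_i(\theta))>\lambda(M_i'(\theta))\}\big)_{i\le r}$$

takes at most $6(2r4^N)^d$ values.

*Proof.* Choose one point $\theta$ for each value, and put $D_i=\lambda(M_i)-\lambda(M'_i)$. Choose $\delta>0$ below every positive value of every $D_i$ at these points. By avoiding finitely many values of $\delta$, we may also assume that

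$$\Psi(\theta)=\prod_i\det\big(M_i\otimes I-I\otimes M_i'-\delta I\big)$$

is nonzero at these points.

The polynomial $\Psi$ has degree at most $r4^N$ and vanishes whenever some $D_i$ equals $\delta$. The $D_i$ are continuous, so the chosen points lie in different components of $\{\Psi\ne0\}$. By [20, Theorem 2], the complement of the zero set of a polynomial of degree at most $k$ on $\mathbb R^d$ has at most $6(2k)^d$ components. □

## D Proofs in Section 2

### D.1 From Machines to Cycles

A *lookup circuit* is a Boolean circuit with additional gates that take a binary address $j$ and return $x_j$ or $w_j$. Addresses start at zero, and both strings are padded with zeros.

**Lemma D.1.** Let $f$ be as in Definition 2.3. There are permutations $\pi_x$ of $\{0,1\}^n$, with $n=O(S)$, and costs $\omega_x(z)$ with the following properties.

1. The costs come from a list of $O(m)$ reals that is independent of $x$. Each has absolute value at most $2^{O(S)}\|c\|_\infty$.
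2. One lookup circuit, with $O(S)$ gates and $O(1)$ lookups, computes from $z$ both $\pi_x(z)$ and the position of $\omega_x(z)$ in the list.
3. The least mean cost of a cycle of $\pi_x$ is $f(x)$.

*Proof.* Add zero coefficients until $m$ is a power of two. The behavior of $\mathsf M$ on the added indices is irrelevant.

**Step 1: The configuration tree.** Fix $x$ and $e$. Encode a configuration in $O(S)$ bits, with the work head marked on its tape and the other head positions in binary.

An instruction $I$ specifies the old state, the scanned symbols, the new state, the written symbol and the head moves. It acts as a partial injection on configurations. We leave it undefined on invalid encodings and on moves out of range. Both $I$ and $I^{-1}$, together with the tests that they are defined, have lookup circuits with $O(S)$ gates and $O(1)$ lookups, given $e$ as an extra input.

Join each configuration to its successor. Every vertex has out-degree at most one, and the component of the start configuration contains a halting vertex. Counting edges shows that this component is a tree with exactly one vertex of out-degree zero. It therefore contains an accepting configuration exactly when $g_e(x)=1$.

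**Step 2: Touring the tree.** Take a cyclic set of labels, of size a power of two, containing two labels $I^+,I^-$ for each instruction. A *dart* is a pair of a configuration string and a label.

Define a permutation $\sigma_e$ of darts in two stages. First exchange $(\zeta,I^+)$ with $(I(\zeta),I^-)$ whenever $I(\zeta)$ is defined, fixing all other darts. Then advance the label.

The darts of a tree form a single cycle of $\sigma_e$. Indeed, with no edges each vertex has its own cycle, and each tree edge contributes a transposition that merges two different cycles.

**Step 3: Fixing the cycle length.** Let $T=2^{O(S)}$ be the number of darts, and let $d_0$ be a fixed dart at the start configuration. For $v\in\mathbb Z_{2T}$, put

$$U_e(d,v)=\big(\sigma_e(d),\,v+\mathbb 1\{d\text{ is at an accepting configuration}\}\big).$$

A state is $z=(e,t,d,v)$ with $0\le t<2T$. The map $\pi_x$ applies $U_e$ if $t<T$ and $U_e^{-1}$ otherwise. It then increments the counter $2Te+t$ modulo $L=2Tm$.

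This is a permutation with a lookup circuit of the required size. Every cycle has length $L$, and along a cycle $(d,v)$ has the same value whenever $t=0$. Call a cycle *proper* if this value is $(d_0,0)$. On the proper cycle, at counter $(e,T)$, we have $v\ne0$ exactly when $g_e(x)=1$.

Assign cost $Lc_e$ when $t=T$ and $v\ne0$. Assign cost $L\sum_e|c_e|$ when the counter is zero and $(d,v)\ne(d_0,0)$. All other states have cost zero. The proper cycle has mean cost $f(x)$. Any other cycle has mean cost $\sum_e|c_e|+\sum_ec_eg'_e$ for some bits $g'_e$, and this is at least $f(x)$. □

### D.2 From Cycles to Gated Hamiltonians

A *gated Hamiltonian* has the form

$$G(x)=Q(x,y)+\sum_{r=1}^Ry_{i_r}y_{j_r}\,\ell_r(x,y)^2-\sum_j\Gamma_jX_j.$$

Here $Q$ is quadratic, each $\ell_r$ is affine, $\Gamma_j\ge0$, and $i_r=j_r$ is allowed.

**Lemma D.2.** Under the assumptions of Theorem 2.1, some gated Hamiltonian satisfies $|\lambda(G(x))-f(x)|\le\varepsilon/2$ for all $x$. Its numbers of spins and gated terms obey (2.1), and its coefficients obey (2.2).

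*Proof.* Round $b$ up to a power of two, and take the circuit of Lemma D.1.

**Step 1: One block.** A block $Y$ consists of *plain bits* and $O(1)$ *selector registers*. We impose equations $u\ell=0$ on it. Each $\ell$ is affine in $(x,Y)$ with integer coefficients, and $u$ is either the constant $1$ or a selector bit.

- *Ordinary gates.* Give each wire a plain bit, keeping the input wires $\mathrm{in}(Y)$ distinct from the wires $\mathrm{out}(Y)$ that carry $\pi_x(z)$. Build the circuit from constants, NOT gates and half adders. The equations $\alpha+\alpha'=1$ and $\alpha+\beta=\sigma+2\gamma$ determine the outputs of the last two gate types.

- *Selectors.* A register $(u_0,\dots,u_{R-1})$ decodes a binary number $i<R$ through the equations $\sum_ru_r=1$ and $\sum_rru_r=i$. All register lengths are powers of two.

- *Lookups in $x$.* Split the address as $ib+l$, and decode $i$ in a selector of length $O(1+p/b)$. Add plain bits $W_0,\dots,W_{b-1}$, and for each $r$ impose
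$$u_r\sum_{h<b}2^h(W_h-x_{rb+h})=0.$$
A multiplexer with $O(b)$ ordinary gates then returns $W_l$.

- *Lookups in $w$.* Split the address as $(iR+i')b+l$, where $R=O(1+\sqrt{|w|/b})$. Decode $i,i'$ in selectors $u,u'$. With a fresh word $W$, impose for each $r$
$$u_r\sum_{h<b}2^h\Big(W_h-\sum_{r'}w_{(rR+r')b+h}\,u'_{r'}\Big)=0.$$
Again a multiplexer returns $W_l$.

- *Costs.* Arrange the cost list in a square array $(\omega_{rr'})$ of side $O(\sqrt m)$. Decode the computed position in two selectors, and put $V(Y)=\sum_{r,r'}\omega_{rr'}u_ru'_{r'}$.

The numbers of bits and equations obey (2.1), and there are $n_0=O(S+b)$ plain bits.

For each $x$ and $z$, exactly one block with input $z$ satisfies all the equations. Call it the *transcript* $Y_x(z)$. Its output is $\pi_x(z)$, and $V(Y_x(z))=\omega_x(z)$. Distinct transcripts differ in both input and output, so **no single flip takes a transcript to another transcript**.

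**Step 2: Constraints.** Take three blocks $Y_k$ and three clock bits $q_k$, for $k\in\mathbb Z_3$. Write $|q|=q_0+q_1+q_2$, and define

$$\begin{aligned}P={}&(|q|-1)(|q|-2)+\sum_{\text{selectors}}\ \sum_{r<r'}u_ru_{r'}\\&+\sum_kq_k\sum_{(u,\ell)\text{ of }Y_k}u\ell^2+\sum_kq_kq_{k+1}\|\mathrm{out}(Y_k)-\mathrm{in}(Y_{k+1})\|_2^2.\end{aligned}$$

This is a sum of quadratic and gated terms. Its values are nonnegative integers, so its gap is at least $1$.

Call block $k$ *active* if $q_k=1$. Let $\Omega$ be the set of block contents with at most one $1$ in each selector. The kernel $\mathcal K_1$ of $P$ is spanned by the configurations in which:

- one or two blocks are active;
- the active blocks hold transcripts, which are consecutive if there are two;
- each inactive block holds an arbitrary element of $\Omega$.

**Step 3: Relaxing the inactive blocks.** Under single flips, $\Omega$ is the Cartesian product of an $n_0$-cube and one star for each selector. Let the selector lengths be $R_i$.

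A star with $R$ leaves has nonzero eigenvalues $\pm\sqrt R$, and its top unit eigenvector equals $(2R)^{-1/2}$ on each leaf. Hence the adjacency matrix $\mathrm{Adj}$ of $\Omega$ has top eigenvalue $\nu=n_0+\sum_i\sqrt{R_i}$, separated from the others by at least $1$. Its top unit eigenvector $\phi$ takes the same value on every transcript, namely

$$\eta=2^{-n_0/2}\prod_i(2R_i)^{-1/2}\ge2^{-O(S+b)}.$$

Put

$$F=\nu\sum_k(1-q_k)-\sum_{j\text{ in a block}}X_j.$$

A flip in an active block leaves $\mathcal K_1$, by Step 1. So $F|_{\mathcal K_1}$ acts as $\nu-\mathrm{Adj}$ on each inactive block. It is positive semidefinite with gap at least $1$.

Its kernel $\mathcal K_2$ has an orthonormal basis with two kinds of vectors. In $|k,z\rangle$, only block $k$ is active and it holds $Y_x(z)$. In $|k,z,+\rangle$, blocks $k$ and $k+1$ are active and hold $Y_x(z)$ and $Y_x(\pi_xz)$. In both kinds, every inactive block is in state $\phi$.

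**Step 4: Advancing the clock.** Put $K=2-\eta^{-1}\sum_kX_{q_k}$. Between the basis vectors of $\mathcal K_2$, the only nonzero matrix elements of the clock flips equal $\eta$. They occur along the edges

$$|k,z\rangle\ \longleftrightarrow\ |k,z,+\rangle\ \longleftrightarrow\ |k+1,\pi_xz\rangle.$$

Since $\pi_x$ is a permutation, these edges form disjoint cycles of length at most $6\cdot2^n$. Each runs around a cycle of $\pi_x$ once or three times, and every cycle of $\pi_x$ occurs.

Thus $K|_{\mathcal K_2}$ is the Laplacian of these cycles. A cycle of length $L'$ has gap $2-2\cos(2\pi/L')\ge16/L'^2$, so the gap is at least $4^{-n}/3$. The kernel $\mathcal K_3$ is spanned by the uniform vectors on the cycles.

**Step 5: Reading the cost.** Let $\bar V=\langle\phi,V\phi\rangle$, which does not depend on $x$. Put

$$C=\tfrac23\sum_kV(Y_k)-\bar V.$$

The basis vectors of $\mathcal K_2$ have disjoint supports, so $C|_{\mathcal K_2}$ is diagonal. Its entries at $|k,z\rangle$ and $|k,z,+\rangle$ are

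$$\tfrac23\omega_x(z)+\tfrac13\bar V\qquad\text{and}\qquad\tfrac23\big(\omega_x(z)+\omega_x(\pi_xz)\big)-\tfrac13\bar V.$$

Their average around a cycle is the mean cost of the underlying cycle of $\pi_x$. Therefore $\lambda(C|_{\mathcal K_3})=f(x)$.

Finally, set

$$G=\Lambda_1P+\Lambda_2F+\Lambda_3K+C.$$

Choose $\Lambda_3$, then $\Lambda_2$, then $\Lambda_1$, so that Lemma C.1 gives error at most $\varepsilon/6$ at each step of

$$\lambda(G)\approx\lambda\big((\Lambda_2F+\Lambda_3K+C)|_{\mathcal K_1}\big)\approx\lambda\big((\Lambda_3K+C)|_{\mathcal K_2}\big)\approx\lambda(C|_{\mathcal K_3}).$$

The norms of $F,K,C$, the coefficients of $P$ and the three inverse gaps are all at most $2^{O(S+b)}(1+\|c\|_\infty)$, uniformly in $x$. So one choice works for all $x$ and obeys (2.2). Absorbing $\sqrt{\Lambda_1}$ into the affine forms puts $G$ in gated form. □

### D.3 From Gated Hamiltonians to Two-Body Models

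**Lemma D.3.** Let $G$ be a gated Hamiltonian with $n$ spins, $R\ge1$ gated terms and coefficients bounded by $L\ge1$. For every $\delta\in(0,1)$, some model with at most $2(n+6R)$ auxiliary spins satisfies $|E(x)-\lambda(G(x))|\le\delta$ for all $x$. Its strength is polynomial in $p,n,R,L,1/\delta$.

*Proof.* Below, "poly" denotes a fixed polynomial in $p,n,R,L$.

**Step 1: Rewriting the gates.** We have $y_iy_i=y_i^2$, and for $i\ne j$,

$$y_iy_j=\tfrac12\big[y_i^2+y_j^2+(y_i+y_j-1)^2-1\big].$$

After rescaling the affine forms, the diagonal part of $G$ is therefore a quadratic polynomial plus at most $3R$ terms $a^2\ell^2$. Each $a$ is $y_i$ or $y_i+y_j-1$. It takes values in $\{-1,0,1\}$, and flipping one of its variables moves it between $0$ and $\pm1$.

**Step 2: Two helper spins per term.** Put

$$\varphi(t)=\sqrt{1+t^2},\qquad\tau=\frac1{3R},\qquad\kappa^{-2}=1-\varphi(\tau)^{-3}\ge\frac{\tau^2}2.$$

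Since $\varphi''=\varphi^{-3}$, for $a\in\{-1,0,1\}$ we have

$$\varphi(\tau a)=1+(\varphi(\tau)-1)a^2,\qquad\kappa^2\varphi''(\tau a)=\kappa^2-a^2.\tag{D.1}$$

Let $\Delta\ge1$. Replace the term $a^2\ell^2$ by

$$h^++h^-+2\Delta\varphi(\tau a)+\kappa^2\ell^2,\qquad h^\pm=\Delta\Big[-X+\Big(\tau a\pm\frac{\kappa\ell}{\sqrt\Delta}\Big)Z\Big].\tag{D.2}$$

Here $h^+$ and $h^-$ act on two new helper spins, and $Z=\mathrm{diag}(1,-1)$ on the helper concerned. By (D.1), the diagonal part of (D.2) is quadratic.

The matrix $-X+tZ$ has eigenvalues $\pm\varphi(t)$. The fourth derivative of $\varphi$ is bounded. So for fixed $(x,y)$, Taylor's theorem and (D.1) show that the least eigenvalue of (D.2) is

$$\kappa^2\ell^2-\kappa^2\varphi''(\tau a)\ell^2+O(\kappa^4\ell^4/\Delta)=a^2\ell^2+O(\mathrm{poly}/\Delta).\tag{D.3}$$

The ground vector of $-X+tZ$ is $(\cos\frac\vartheta2,\sin\frac\vartheta2)$ with $\vartheta=\frac\pi2+\arctan t$. It is Lipschitz in $t$. Let $\psi_y$ be the product of the ground vectors of all helpers at $(x,y)$. Let $d_j$ count the terms whose $a$ contains $y_j$. If $y'$ is $y$ with bit $j$ flipped, then

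$$\langle\psi_y,\psi_{y'}\rangle=\rho^{d_j}+O(\mathrm{poly}/\sqrt\Delta),\qquad\rho=\cos^2\big(\tfrac12\arctan\tau\big).\tag{D.4}$$

As $\rho\ge1-\tau^2/4$ and $d_j\le3R$, we have $\rho^{d_j}\ge1/2$. Replace each field $\Gamma_j$ by $\Gamma_j\rho^{-d_j}$.

Write the new Hamiltonian as $P+V$, where

$$P=\sum_y|y\rangle\langle y|\otimes\sum_{\text{helpers}}\big(h(x,y)-\lambda(h(x,y))\big).$$

Then $P$ is positive semidefinite with gap at least $2\Delta$. Its kernel has the orthonormal basis $|y\rangle\otimes\psi_y$. By (D.3), $\|V\|\le\mathrm{poly}$ uniformly in $\Delta$.

By (D.3) and (D.4), the compression of $V$ differs from $G$ by $O(\mathrm{poly}/\sqrt\Delta)$ in each entry. Each row has at most $n+1$ nonzero entries, so a bound of the same form holds in norm. By Lemma C.1, a polynomially large $\Delta$ gives error at most $\delta/3$.

**Step 3: A uniform field.** We now have a Hamiltonian $Q'-\sum_j\gamma_jX_j$ on $n'\le n+6R$ spins, with $Q'$ quadratic. Raise each $\gamma_j$ to at least $\delta/(3n')$. This costs at most $\delta/3$.

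Give spin $j$ a partner $y'_j$. Replace $-\gamma_jX_j$ by

$$D_j(y_j-y_j')^2-\Gamma(X_j+X_j')+\gamma_j,\qquad D_j=2\Gamma^2/\gamma_j-2\gamma_j,$$

where $\Gamma>\max_j\gamma_j$. This matrix has eigenvalues $-\gamma_j$, $\gamma_j$, $D_j+\gamma_j$ and $D_j+3\gamma_j$. Eigenvectors for the first two are

$$|00\rangle+|11\rangle+\frac{\gamma_j}\Gamma\big(|01\rangle+|10\rangle\big)\qquad\text{and}\qquad|00\rangle-|11\rangle.$$

Identify these, after normalization, with $(|0\rangle\pm|1\rangle)/\sqrt2$. On their span the pair then acts exactly as $-\gamma_jX_j$. The tensor product of these identifications is within $O(\sum_j\gamma_j/\Gamma)$ of the isometry $|y\rangle\mapsto|y,y\rangle$. So the compression of $Q'$ is within $O(\mathrm{poly}/\Gamma)$ of $Q'$.

Apply Lemma C.1, taking for $P$ the sum of the parts of the pair matrices on their two high eigenvectors. Its gap is at least $\min_jD_j$, and the remainder has norm at most poly. A polynomially large $\Gamma$ gives error at most $\delta/3$, and all $D_j$ are then polynomially bounded. □

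### D.4 Proof of Theorem 2.1

Apply Lemma D.2, and then Lemma D.3 with $\delta=\varepsilon/2$. This gives (2.1) and (2.2). Choosing $b=\lceil p^{1/2}+|w|^{1/3}\rceil$ gives (2.3), because the bound on the spin count does not depend on $\varepsilon$. □

## E Proofs in Section 3

### E.1 Proof of Theorem 3.2

**Step 1: Upper bounds.** For a classical model, take a linear-size circuit for $f_r$. Add its output bit to the sum of the squares of its gate equations from Section D.2. The minimum over the wires is exactly $f_r$.

The other upper bounds follow from part 2 of Theorem 3.1 with $s=O(p)$. For part 3, use word length $\lfloor\min\{b/C',\sqrt p\}\rfloor$ with a large constant $C'$, and take $C$ large compared with $C'$.

**Step 2: Classical lower bound.** Write

$$Q=\alpha^\top J\beta+Q_1(\alpha,t,y)+Q_2(\beta,t,y).$$

Let $\alpha$ have Hamming weight $\lfloor r/2\rfloor$. Both $(\alpha,\alpha,1)$ and $(\alpha,\mathbf 1-\alpha,0)$ satisfy (3.1). Choose minimizers $y^1(\alpha)$ and $y^0(\alpha)$ at these inputs.

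Let $\alpha'\ne\alpha$ have the same weight, and put $v=\alpha-\alpha'$. Neither support contains the other, so $(\alpha,\alpha',1)$ and $(\alpha',\alpha,1)$ violate (3.1). If $y^1(\alpha)=y^1(\alpha')=y$, then

$$\begin{aligned}v^\top Jv&=Q(\alpha,\alpha,1,y)+Q(\alpha',\alpha',1,y)-Q(\alpha,\alpha',1,y)-Q(\alpha',\alpha,1,y)\\&\le\tfrac14+\tfrac14-\tfrac34-\tfrac34=-1.\end{aligned}$$

If $y^0(\alpha)=y^0(\alpha')$, the same calculation at $t=0$ gives $-v^\top Jv\le-1$. Both cannot hold, so $\alpha\mapsto(y^0(\alpha),y^1(\alpha))$ is injective. Hence $4^N\ge\binom r{\lfloor r/2\rfloor}$, and $N=\Omega(p)$.

**Step 3: Lower bound with a field.** Now write

$$Q=Q_0(\alpha,\beta)+t\,\xi_0(\alpha)+\sum_{j=1}^Ny_j\,\xi_j(\alpha)+Q_3(\beta,t,y),$$

where $\xi:\mathbb R^r\to\mathbb R^{N+1}$ is linear. For the unit vector $\beta=\mathbf e_i$, this gives

$$H(\alpha,\mathbf e_i,t)=Q_0(\alpha,\mathbf e_i)I+M_{i,t}(\xi(\alpha)),$$

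with $M_{i,t}$ affine in $\xi$.

Put $D_i=\lambda(M_{i,0})-\lambda(M_{i,1})$. Then $D_i(\xi(\alpha))=E(\alpha,\mathbf e_i,0)-E(\alpha,\mathbf e_i,1)$. This is at least $1/2$ if $\alpha_i=1$ and at most $-1/2$ if $\alpha_i=0$. All $2^r$ sign patterns therefore occur, and Lemma C.2 gives

$$2^r\le6(2r4^N)^{N+1}.$$

Hence $N=\Omega(\sqrt p)$.

**Step 4: Bounded strength.** Each $D_i$ is $2$-Lipschitz in the $\ell_1$ norm. So the $2^r$ points $\xi(\alpha)$ are pairwise at least $1/2$ apart in that norm, and at least $1/(2N+2)$ apart in the maximum norm. If the strength is at most $2^b$, they lie in $[-r2^b,r2^b]^{N+1}$. Therefore

$$2^r\le\big(1+4(N+1)r2^b\big)^{N+1}.$$

Either $N\ge r$, or this gives $N+1=\Omega(p/(b+\log p))$. Together with Step 3, this proves part 3. □

### E.2 Proof of Theorem 3.3

**Step 1: Upper bounds.** The expansion $f(x)=\sum_ef(e)\mathbb 1\{x=e\}$ has $m=2^p$, space $O(p)$ and no data. By (2.3), $N_*(f)=O(2^{p/2})$.

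Next let $k=\lceil\log(2/\varepsilon)\rceil$, and suppose $k\le2^{p/2}$. Up to error $\varepsilon/2$, we can write

$$f(x)\approx\sum_{e=1}^k2^{-e}(2g_e(x)-1)$$

with bits $g_e(x)$. Store these $k2^p$ bits in $w$. Looking one up takes space $O(p)$, and the constant term can be added to $Q$. Now (2.3) gives $N_\varepsilon(f)=O((k2^p)^{1/3})$.

**Step 2: Lower bound with a field.** Let $K=\lfloor1/(2\varepsilon)\rfloor$. Consider the $(K+1)^{2^p}$ functions with values in $\{-1+4\varepsilon j:0\le j\le K\}$. Each is determined by comparing an $\varepsilon$-approximation with the $K$ midpoints, at all $2^p$ inputs.

Put $n=N+p+1$. The Hamiltonians are linear in at most $n^2$ parameters. Smaller models can be padded with uncoupled spins, so we may assume all have exactly $N$ spins. Lemma C.2 gives

$$(K+1)^{2^p}\le6\,(2K2^p4^N)^{n^2}.$$

With $h=\log(K+1)=\Theta(\log\frac1\varepsilon)$, this implies $2^ph\le3+n^2(2n+h)$. If $h\le n$, then $n=\Omega((2^ph)^{1/3})$. Otherwise $n=\Omega(2^{p/2})$. In both cases $N\ge n/2$ for large $p$.

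**Step 3: Classical lower bound.** Let $\psi(x,y)\in\{0,1\}^d$, with $d\le n^2$, list the monomials of degree at most two. Suppose every $f:\{0,1\}^p\to\{-1,1\}$ has a classical model $Q=\theta_f^\top\psi$ of error at most $1/4$. Denote its energy by $E_f$, and choose minimizers $y_f(x)$. Define

$$\mu_f=\sum_{x:f(x)=-1}\psi(x,y_f(x))\in\{0,\dots,2^p\}^d.$$

The energy $E_f$ is negative where $f=-1$ and positive elsewhere. So for $f'\ne f$,

$$\theta_f^\top\mu_{f'}\ge\sum_{x:f'(x)=-1}E_f(x)>\sum_{x:f(x)=-1}E_f(x)=\theta_f^\top\mu_f.$$

Thus $f\mapsto\mu_f$ is injective, and $2^{2^p}\le(2^p+1)^{n^2}$. This gives $N=\Omega(\sqrt{2^p/p})$. □

### E.3 Proof of Theorem 3.4

**Step 1: The reduction.** Let $f$ count the violated clauses. Apply part 2 of Theorem 3.1 with $b=\Theta(\log s)$ and $\varepsilon=1/8$. The resulting model has $O(\sqrt s+p/\log s)$ auxiliary spins and strength $s^{O(1)}$, with an absolute exponent.

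The construction of Section D runs in polynomial time here. The lookup circuit comes from a fixed machine, the large parameters can be taken to be fixed powers of $s$, and the coefficients involve only arithmetic and square roots. Rounding the coefficients to inverse-polynomial precision changes each energy by at most another $1/8$.

The ground energy of $\bigoplus_xH(x)$ is $\min_xE(x)$, which is within $1/4$ of $\min_xf(x)$. This proves the first claim.

**Step 2: Hardness.** We use the sparsification lemma [21]. For every $k$ and $\delta'>0$, it writes a $k$-CNF formula on $p$ variables as a disjunction of at most $2^{\delta'p}$ $k$-CNF formulas with $O_{k,\delta'}(p)$ clauses each, in time $2^{\delta'p}\mathrm{poly}(p)$.

Step 1 maps each of these formulas to a Hamiltonian on $n=p+O(p/\log p)$ spins. For large $p$, its strength is at most $n^C$ with $C$ absolute.

Take $\delta'=\delta/4$. An $O(2^{(1-\delta)n})$-time algorithm would then solve $k$-SAT in time $2^{(1-3\delta/4+o(1))p}$ for every $k$, contradicting SETH. A quantum $O(2^{(1-\delta)n/2})$-time algorithm, repeated $O(p)$ times per instance to reduce its error, would give time $2^{(1-\delta/2+o(1))p/2}$, contradicting QSETH. □
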